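# Exact Basis Crashing in Randomized Parallel Time $N^\epsilon$

Claude

*Autonomous unpublished manuscript*

## Abstract

Basis crashing converts a nonnegative solution of a linear system into a basic one. Karger and Koller gave a parallel algorithm for an approximate version, and suggested that the exact problem may be $\mathcal P$-complete. We show that for every fixed $\epsilon>0$ the exact problem, for arbitrary rational input of length $N$, has a zero-error randomized algorithm with expected parallel time $O(N^\epsilon)$. It uses polynomially many processors, with an exponent depending on $\epsilon$. Thus basis crashing is not $\mathcal P$-hard unless every problem in $\mathcal P$ has such algorithms. The proof uses a random walk to find coordinates in which the inequalities behave like a hypergraph of constant rank. It then shows that a constant number of changes of coordinates suffices, however many scales the input has. As an application, we construct sample spaces that meet the Carathéodory bound and exactly preserve the expectations of functions computed by finite automata.

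## 1 Introduction

Carathéodory's theorem says that if $Ax=b$ has a nonnegative solution, then it has a *basic* one: a nonnegative solution whose positive entries correspond to linearly independent columns. The usual proof is an algorithm. Move along a vector in the kernel of $A$ until a coordinate vanishes, delete that column, and repeat. This procedure is called *basis crashing*. Geometrically, it takes a point of a polyhedron to a vertex.

The procedure is sequential, since each step depends on which coordinates have already vanished. It is not clear that approximate methods can shorten it. Many inequalities may be almost tight at one point, and the ones that can be made exactly tight together may be determined only at exponentially small scales.

### History

Koller and Megiddo [KM93] used basis crashing to construct small sample spaces, and Beling and Megiddo [BM93] accelerated it by fast matrix multiplication. Karger and Koller [KK94] gave an $\mathcal{NC}$ algorithm for nonnegative matrices whose output is approximately feasible and approximately basic. They used it to build distributions that approximately fool finite automata; see [Siv02, GH25] for later work on that problem.

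They left the parallel complexity of exact basis crashing open, suspecting that it is inherently sequential. Linear programming is $\mathcal P$-hard [DLR79], but here a feasible point is supplied and any vertex is acceptable. We know of no published algorithm for general systems with a guarantee like the one below.

### New results

**Theorem 1.1:** *For every fixed $\epsilon>0$ there is a zero-error randomized PRAM algorithm with the following behavior. Given rational $A,b$ and $y\ge0$ with $Ay=b$, of total length $N$, it finds a basic solution whose support is contained in that of $y$. It takes expected time $O(N^\epsilon)$ and uses $N^{O(1)}$ processors, with an exponent depending on $\epsilon$.*

The main step makes a large number of inequalities exactly tight in polylogarithmic time. Section 2 reduces the theorem to this step.

Section 3 introduces *frames*. These are coordinate systems in which the sign of each inequality, at the points we use, depends on only a constant number of the variables we intend to move. The obstructions to setting variables to zero then form a hypergraph of constant rank.

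Section 4 thins out this hypergraph. We fix a few variables, which forces new lower bounds on the others, and we take the slacks of these bounds as new coordinates. The difficulty is that each such change can expose fresh obstructions at a finer scale. We show that a constant number of changes is enough.

Section 5 gives applications. Section 6 constructs the first frame by a random walk, and does not depend on Sections 4 and 5.

Several ingredients come from earlier work. We use the hypergraph marking process of Beame and Luby [BL90] and Kelsen [Kel92], as analyzed by Harris [Har19]. Reducing the rank of a hypergraph by sampling appears in [BGHS14]. Our cost for a cover is the one used for expectation thresholds [KKa07]. The walk is a relative of the John walks of [GN18, CDWY18], although we need no mixing bound.

## 2 Crashing in phases

Fix $\epsilon<1/10$ and let $N$ be large. A much smaller constant $\delta>0$ is chosen at the end of Section 4. Implicit constants may depend on both. A procedure is *fast* if it takes polylogarithmic time on $N^{O(1)}$ processors; rational linear algebra is fast. Randomized procedures succeed with probability $1-o(1)$ unless we say otherwise. We ignore the rounding of large parameters to integers.

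If $W$ is a subspace of $\mathbb R^h$, with $h\le N$, we call the $h$ coordinate functions on $W$ the *constraints*.

**Theorem 2.1:** *Suppose we are given $W$, of dimension $d\ge N^{6\epsilon}$, and a strictly positive point of $W$, both described by $N^{O(1)}$ bits. A fast randomized algorithm finds a nonzero nonnegative point of $W$ at which at least $dN^{-5\epsilon}$ linearly independent constraints vanish.*

**Proof of Theorem 1.1:** Assume $y\ne0$. Append the equation $\sum x_j=\sum y_j$ and scale the system to be integral. Keep only the columns in the support of the current solution, and let $W=\{x:Ax\in\mathbb Rb\}$. Every nonzero nonnegative point of $W$ rescales to a solution.

Apply Theorem 2.1 repeatedly, checking each output. After an expected $O(N^{5\epsilon}\log N)$ phases, $\dim W<N^{6\epsilon}$. Finish by ordinary crashing steps, with one more step after removing the appended equation.

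To keep the numbers short, do the following after each phase or step. Let $\omega=2^{-\mathrm{poly}(N)}$ be sufficiently small. One of the intervals $(\omega^{i+1},\omega^i]$, $0\le i\le N$, contains no coordinate. Set the coordinates below it to zero, and round the others to multiples of $\omega^{i+1}$. The residual is so small that $b$ lies in the span of the remaining columns, since otherwise its distance from that span would be at least $2^{-N^{O(1)}}$. Correct the residual using a maximal independent set of these columns. By Cramer's rule each coordinate changes by less than $\omega^i/2$. The result is a nonnegative solution whose length is bounded by a fixed polynomial.

Finally, replace $\epsilon$ by $\epsilon/7$. ∎

We will measure progress by the following notion.

**Definition 2.2:** *A family $\mathcal C$ of nonempty sets* covers *a hypergraph if every edge contains a member of $\mathcal C$. For $q\le1$, the family is $q$-*thin *if its members have sizes between $2$ and a constant, and*
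$$\sum_{X\in\mathcal C:\ v\in X}q^{|X|-1}\le1\quad\text{for every }v.$$

Replacing $q$ by $q/\theta$, where $\theta\ge1$, divides these sums by at least $\theta$. Hence a union of $t$ families that are $q$-thin is $(q/t)$-thin. Also, if elements are sampled with probability $q/2$, a given sampled element lies in no fully sampled member with probability at least $1/2$.

Call a vertex $v\notin I$ *stuck* if $I\cup\{v\}$ contains an edge.

**Lemma 2.3:** *Let $q\le1/4$, and let a hypergraph have $O(N)$ vertices, constant rank and no empty edge. A fast algorithm, failing with probability $N^{-\omega(1)}$, finds an independent set $I$ and a $q$-thin cover of the edges that avoid $I$ and the stuck vertices. Moreover, $I$ is contained in a set of* marked *vertices, drawn in advance independently with probability $q\,\mathrm{polylog}\,N$ each.*

**Proof:** We stop the algorithm of [Har19, Theorem 2.10 and Section 2.6] early. Add a disjoint complete graph on $N$ vertices to meet its size assumptions. The algorithm maintains an independent set $I$ and the residual hypergraph of minimal sets $e\setminus I$. A parameter $\Delta$ starts at $N^{O(1)}$ and is halved in each stage. A stage has polylogarithmically many rounds. Each round samples vertices with probability $1/\Delta$ and adds some sampled vertices to $I$. The cited result says that, except with probability $N^{-\omega(1)}$, between stages every vertex lies in at most $\Delta^j$ residual edges of size $j+1$, for all $j\ge1$.

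Stop as soon as $\Delta\le1/(2q)$. All sampling probabilities used were below $2q$. The residual edges of size at least two form the cover. ∎

The *$q$-cost* of a family is $\sum_Xq^{|X|}$. Weighted vertex cover in hypergraphs of constant rank has a constant-factor approximation in $\mathcal{NC}$ [KVY94]. Regard the nonempty subsets of edges as vertices. It follows that, in constant rank, a fast algorithm finds a cover whose $q$-cost is within a constant factor of the minimum.

## 3 Constraints as hypergraphs

Put $\Lambda=\exp(\log^7N)$. A quantity is *moderate* if it is at least $\Lambda^{-O(1)}$, and *negligible* if it is at most $\exp(-\Omega(\log^8N))$. A negligible quantity remains so when multiplied by $\Lambda^{O(1)}$.

Consider an affine subspace of $W$ with affine coordinates $x_j$, $j\in V\cup R$. We call $V$ the *pool* and $R$ the *reservoir*. The *base point* $p$ is $1$ on $V$ and $0$ on $R$. For an affine function $f$, let $f_j$ be its coefficient of $x_j$. Let $\|f\|$ and $\|f_R\|$ be the Euclidean norms of all its coefficients and of its reservoir coefficients. Constant terms are not included.

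**Definition 3.1:** *These coordinates form a* frame of order $m$ *if the following hold for a constant $k$, a moderate $\rho$ and a negligible $\gamma$.*

- **(F1)** *Each $x_i$, $i\in V$, is a positive multiple of a constraint.*
- **(F2)** *Every constraint $\ell$ has $\ell(p)\ge\rho\|\ell\|$.*
- **(F3)** *Every set $Y$ of at most $m$ constraints has a set $D(Y)\subseteq V$ of size at most $k$ such that $|f_j|\le\gamma\|f_R\|$ for all $f\in\mathrm{span}\,Y$ and $j\in V\setminus D(Y)$.*

The order is always a constant. To verify (F3), it suffices to bound the number of exceptional $j$ for each $f$ separately. Indeed, take a basis of $\mathrm{span}\,Y$ whose reservoir parts are orthogonal, and unite its exceptional sets. This multiplies $k$ by $m$ and $\gamma$ by $\sqrt m$.

Section 6 proves the following.

**Theorem 3.2:** *Under the hypotheses of Theorem 2.1, for every constant $m$, a fast algorithm constructs with probability $\Omega(1)$ a frame of order $m$ whose pool has size at least $dN^{-2\delta}$.*

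Pool variables will be moved to *levels*. The levels are $0$ and the numbers $(1+\frac1{2k})^{-i}$, $i\ge0$, down to a smallest positive level $\tau$. If $x$ assigns levels to $T\subseteq V$, put
$$\ell[x,T]=\ell(p)-\sum_{j\in T\cap D(\ell)}\ell_j(1-x_j).$$
Choose $\tau$ so that $\tau\sum_j|\ell_j|\le|\ell[0,T]|/(2k)$ whenever $\ell[0,T]\ne0$. All our numbers have polynomial length, so polynomially many levels suffice. We take the number of positive levels to be a power of two.

We often *perturb* a point, shifting each coordinate independently on a fine grid in $[-\rho',\rho']$. Here $\rho'$ is as small a moderate number as we wish. Any $N^{O(1)}$ affine functions $g$ fixed beforehand then satisfy $|g|\ge\rho'\|g\|/\Lambda$ at the new point, with probability $1-o(1)$.

Perturb the base point of a frame, then rescale the pool and translate the reservoir to normalize it again. This preserves (F1)–(F3), up to constant factors. Each resulting value $\ell[x,T]$ is an affine function of the shift, and there are polynomially many of them. After decreasing $\rho$, we may therefore assume that every frame also satisfies
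$$|\ell[x,T]|\ \ge\ \rho\Big(\|\ell_R\|+\sum_{j\in D(\ell)\setminus T}|\ell_j|\Big).\tag{F4}$$

Call a point $x'$ *$\ell$-close* to $(x,T)$ if it equals $x$ on $T\cap D(\ell)$, is within $\rho/(4N)$ of $p$ on $R\cup(D(\ell)\setminus T)$, and has pool coordinates in $[-2,2]$. By (F3) and (F4), such a point satisfies
$$|\ell(x')-\ell[x,T]|\le\tfrac12|\ell[x,T]|.\tag{1}$$
In particular, the two values have the same sign.

**Definition 3.3:** *A* conflict *of $\ell$ is a set $T\subseteq D(\ell)$ such that $\ell_j>0$ on $T$ and $\ell[0,T]<0$. Levels $x$* violate *it if $\ell[x,T]<0$. A* placement *$(x,I)$ assigns levels to $I\subseteq V$. It is* safe *if it violates no conflict contained in $I$. It* blocks *$i\notin I$ at level $z$ if adding $x_i=z$ violates a conflict $T$ with $i\in T\subseteq I\cup\{i\}$.*

A safe placement has $\ell[x,I']\ge0$ for all $\ell$ and $I'\subseteq I$, since lowering a variable with a nonpositive coefficient does no harm. By (1) it gives a feasible point. Our goal is thus a large set containing no conflict, which can be placed at level zero.

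The next lemma turns the lower bounds created by a placement into new coordinates. We call an application of it a *refinement*.

**Lemma 3.4:** *Suppose a frame has sufficiently large order, in terms of $m$ and $\delta$. Let $(x,I)$ be safe, and let $U\subseteq V\setminus I$ have size at least $N^{3\delta}$. For each $i\in U$, suppose that $z_i=0$ or that the placement blocks $i$ at level $z_i$. A fast algorithm finds $I'\subseteq I$ and a frame of order $m$, with pool $V'\subseteq U$ of size at least $|U|N^{-2\delta}$, such that:*

*(a) every new conflict has size at least two;*

*(b) if $T'$ is a new conflict of $\ell$, then $\ell$ has an old conflict $T\subseteq T'\cup I'$ that is violated by $z$ on $T'$ and $x$ on $I'$.*

**Proof:** *Fixing the placement.* For each $i$ with $z_i>0$, choose a conflict $T_i$, of a constraint $\ell^i$, that witnesses the blocking. Put each element of $I$ into $I'$ with probability $1/2$. Retain $i$ if $z_i=0$ or $I'\cap D(\ell^i)=T_i\setminus\{i\}$. Each $i$ is retained with probability at least $2^{-k}$, so parallel repetition retains $\Omega(|U|)$ variables.

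Fix the coordinates in $I'$ at $x$. Let $p'$ agree with $p$ elsewhere. Safety, (F3), (F4) and (1) show that (F2) holds at $p'$ in this smaller subspace. Perturb $p'$ within it so that
$$|g(p')|\ge\Lambda^{-O(1)}\|g\|\quad\text{for all }g=\ell-(\ell_i/\ell'_i)\ell',\tag{2}$$
where $\ell,\ell'$ are constraints and $\ell'_i\ne0$.

*New coordinates.* For each retained $i$, lower $x_i$ from $p'$ until a constraint $w^i$ with positive $i$th coefficient vanishes. Say this happens at $x_i=t_i$. By (F1), the witness and (1), we have $t_i\ge z_i$. By (F2), $1-t_i$ is moderate if the perturbation was small enough. The function $u_i=w^i/w^i(p')$ has norm at most $\Lambda^{O(1)}$, and its $i$th coefficient is $1/(p'_i-t_i)\ge1/2$.

By sampling and discarding, choose a set $U'$ of $\Omega(|U|)$ retained variables such that $D(w^i)\cap U'\subseteq\{i\}$ for $i\in U'$. Move the other unfixed pool variables to the reservoir. The matrix $(\partial u_i/\partial x_j)_{i,j\in U'}$ has diagonal entries in $[1/2,\Lambda^{O(1)}]$ and negligible entries elsewhere. We may therefore replace $x_i$ by $u_i$ for $i\in U'$. Properties (F1) and (F2) hold. Inverting the matrix also gives:

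$(*)$ Start at the base point and set $u_i=0$ for $i$ in some set $T'$. The old coordinates of the resulting point are within a negligible distance of $t_i$ on $T'$, and of $p'$ elsewhere.

*Restoring (F3).* Keep each element of $U'$ in the pool $V'$ with probability $N^{-\delta}$, and let $R'$ be the resulting reservoir. For $f$ in the span of $m$ constraints, let $f'_j$ denote its new coefficients. Order $U'$ by decreasing $|f'_j|$, breaking ties by index. Only $N^{O(m)}$ orders occur, since for each span the order is determined by the signs of $O(N^2)$ linear forms in $m$ variables. Thus for a suitable $t=O(m/\delta)$, with probability $1-o(1)$, every order has a member of $R'$ among its first $t+1$ elements.

Subtract from $f$ its first $t$ terms $f'_iu_i$, and call the result $g$. All new coefficients of $g$ have absolute value at most $\|f'_{R'}\|$. So its norm in the old coordinates is at most $\Lambda^{O(1)}\|f'_{R'}\|$. Since $g$ is in the span of $m+t$ constraints, all but $k$ of its old coefficients on $U'$ are negligible multiples of $\|f'_{R'}\|$. The matrix above is nearly diagonal, so the same holds for its new coefficients. Hence $f$ has at most $t+k$ exceptional coefficients, proving (F3).

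Perturb once more to obtain (F4). The error in $(*)$ is now as small a moderate number as we wish.

*Proof of (a).* Using old coefficients, let $g=\ell-(\ell_i/w^i_i)w^i$. This function does not involve $x_i$. So $g(p')$ is the value of $\ell$ at the point where $w^i$ first vanished, and is nonnegative. By (2) and $(*)$, $g$ remains nonnegative when only $u_i$ is set to zero. At that point $\ell=g$. Thus $\{i\}$ is not a conflict, and by (F2) neither is the empty set.

*Proof of (b).* Let $x'$ be the point with $u=0$ on $T'$, written in old coordinates. Then $\ell(x')<0$.

For $i\in T'$, replace the $i$th coordinate of each of $p'$ and $x'$ by $z_i$. Both resulting points are $w^i$-close to $((x,z),I'\cup\{i\})$. Since $t_i\ge z_i$, we have $w^i\le0$ at the first, and by (1) also at the second. But $w^i(x')=0$, so $x'_i\ge z_i$. Also $x'_i\le1$, by $(*)$.

Let $T$ consist of the elements of $D(\ell)\cap(T'\cup I')$ with $\ell_j>0$. In $x'$, lower the coordinates in $T\cap T'$ to $z$. Raise those in $D(\ell)\cap(T'\cup I')\setminus T$ to $1$. This does not increase $\ell$, and gives a point $\ell$-close to $((x,z),T)$. By (1), $T$ is a violated conflict. ∎

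## 4 Removing conflicts

From now on all conflicts have size at least two. We maintain a set $F$ of *active* constraints and a constant number of thin families, called *guards*. Together the guards cover the conflicts of all inactive constraints.

Our placements will never contain a member of a guard. After a refinement, each guard $\mathcal G$ is replaced by
$$\{X\setminus I':X\in\mathcal G,\ X\setminus I'\subseteq V'\}.$$
By Lemma 3.4(b), the guards still cover the conflicts of the same constraints.

The following dichotomy is the main step. For most active constraints, either we reach the desired thinness at once, or we improve it by a polynomial factor at almost no cost.

**Lemma 4.1:** *Let $0<\kappa\le\epsilon$ be constant, let $K=N^{\kappa/20}$, and let $\delta$ be sufficiently small in terms of $\kappa$. Suppose the frame has sufficiently large order and a pool of size $n\ge N^\epsilon$. Let $q\le r\le N^{-2\epsilon-\kappa}$. Suppose we have a $q$-thin cover $\mathcal C$ of the conflicts of $F$, and that guard $j$ is $s_j$-thin with $s_j\ge rK^9$.*

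*A fast algorithm performs one refinement and finds $F'\subseteq F$, with $|F'|\le N^{-\epsilon}|F|$, and a cover $\mathcal C'$ of the new conflicts of $F\setminus F'$. One of the following holds:*

*(i) $\mathcal C'$ is $rK^3$-thin, and $n$ and the $s_j$ shrink by a factor of at most $K^3$;*

*(ii) $\mathcal C'$ is $qK$-thin, and $n$ and the $s_j$ shrink by a factor of at most $N^{3\delta}$.*

**Proof:** Put $q'=rK^3$. We will call Lemma 2.3 at most $K^2\,\mathrm{polylog}\,N$ times, always with parameter $q'$ and fresh marks. We will also draw that many samples of density at most $q$. Thus all variables ever marked or sampled lie in a set $Q$ that contains each variable independently with probability $rK^6$.

Let $F'$ consist of the active $\ell$ for which $D(\ell)$ meets $Q$. Its size satisfies the required bound by Markov's inequality.

For $\theta\in\{N^\delta,K^3\}$, call $v$ *$\theta$-bad* if $v\in Q$ or if some guard $\mathcal G_j$ has
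$$\sum_{X\in\mathcal G_j:\ v\in X}(s_j/\theta)^{|X\setminus(Q\cup\{v\})|}\ \ge1.$$
Since $rK^6\le s_j/\theta$, this sum has expectation at most $2/\theta$. So we may assume that at most $n\log N/\theta$ variables are $\theta$-bad. If we refine with $I\subseteq Q$ and with no $\theta$-bad variable in $U$, the new guard has no singleton and is $(s_j/\theta)$-thin. A variable that completes a guard member together with part of $Q$ is bad for both values of $\theta$.

It now suffices to find a placement and a large set $U$ with levels $z$ as in Lemma 3.4, together with a thin cover of the conflicts inside $U$ violated by $z$. By Lemma 3.4(b), that cover will serve as $\mathcal C'$.

*Binary search.* We maintain a set $V^*$ and levels $z_i<z_i^+$ for $i\in V^*$, with two invariants:

- Either $z_i=0$, or some recorded safe placement blocks $i$ at $z_i$.
- We have a $q'$-thin cover of the conflicts inside $V^*$ violated by $z^+$.

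Initially $V^*=V$, $z=0$ and $z^+=1$, and the cover is empty.

In each round, let $z_i^\circ$ be the median level between $z_i$ and $z_i^+$. Form a hypergraph with vertices $(i,z_i^\circ)$ and $(i,z_i^+)$ for $i\in V^*$. Its edges are all choices of levels that violate a conflict, and all choices of levels for a guard member. Apply Lemma 2.3. Record the independent set as a placement, using the lower level if a variable occurs twice. This placement is safe and contains no guard member.

Remove from $V^*$ the placed variables, and those that would complete a guard member with them. All of these are $K^3$-bad. For a remaining variable, a stuck vertex means that the placement blocks it at that level.

Suppose at least $n/K^2$ of the remaining vertices $(i,z_i^+)$ are stuck. Refine using this placement, these variables except the $K^3$-bad ones, and the levels $z^+$. The cover from the start of the round gives outcome (i).

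Otherwise remove these variables too. For every other $i$, set $z_i=z_i^\circ$ if $(i,z_i^\circ)$ is stuck, and set $z_i^+=z_i^\circ$ if it is not. The cover from Lemma 2.3 restores the second invariant. After $O(\log N)$ rounds, $z_i$ and $z_i^+$ are consecutive levels, and $|V^*|\ge n/2$.

*A test at level zero.* Sample $P_0\subseteq V^*$ with probability $q_1$, a sufficiently small constant times $q$. Obtain $P$ by deleting every element that lies in a fully sampled member of $\mathcal C$ or of a guard. Then $P$ contains no conflict or guard member, and $\Pr(u\in P\mid u\in P_0)\ge1/2$.

Assign level $0$ to $P$ and levels $z^+$ to $V^*\setminus P_0$. Form a hypergraph on $V^*\setminus P_0$. Its edges are the sets $T\setminus P$, where $T$ is a guard member or a violated conflict all of whose variables are assigned. Lemma 2.3 gives an independent set $I_0$ and a cover $\mathcal K$. The placement on $P\cup I_0$ is safe and contains no guard member. Let $O$ be the union of $P_0$, $I_0$ and the stuck vertices. If the call fails, put $O=V^*$ and $\mathcal K=\emptyset$.

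Run $K^2\log^2N$ independent tests in parallel. Suppose one has $|O|\ge n/K^2$. The elements of $O$ that are not $K^3$-bad are blocked at $z^+$, so we again obtain outcome (i). Otherwise we may assume that a random test satisfies
$$E|O|\le2n/K^2.\tag{3}$$
Indeed, if (3) fails, each test has $|O|\ge n/K^2$ with probability at least $K^{-2}$.

*A cheap cover exists.* Put $s=qK$. We show that (3) gives a cover of $s$-cost $O(sn/K)$ for the conflicts inside $V^*$ violated by $z$.

Let $T$ be such a conflict of $\ell$, so that $\sum_T\ell_jz_j<\beta$, where $\beta=-\ell[0,T]$. Choose $u\in T$ maximizing $\ell_uz_u$. Since $z_j^+\le(1+\frac1{2k})z_j+\tau$,
$$\sum_{j\in T\setminus\{u\}}\ell_jz_j^+\le\Big(1+\frac1{2k}\Big)\Big(1-\frac1k\Big)\beta+\frac\beta{2k}<\beta.$$
Let $\mathcal K^*$ consist of $\mathcal K$ and the singletons of $O$. Whenever $u\in P$, the set $T\setminus\{u\}$ either meets $O$ or is an edge covered by $\mathcal K$. In both cases it contains a member of $\mathcal K^*$. Define
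$$\pi(X)=\Pr(X\in\mathcal K^*),\qquad U(X)=\{u\in V^*\setminus X:\Pr(X\in\mathcal K^*\mid u\in P_0)\ge2^{-k}\}.$$
We have shown that $T\supseteq X\cup\{u\}$ for some nonempty $X$ with $u\in U(X)$.

Take $a=\min(|U(X)|,\lfloor1/q_1\rfloor)$ elements of $U(X)$, and let $Z$ count those in $P_0$. Then $E(Z\cdot1_{X\in\mathcal K^*})\ge2^{-k}q_1a$ and $EZ^2\le2q_1a$. Cauchy–Schwarz gives
$$\pi(X)=\Omega(\min(1,q|U(X)|)).$$

If $|U(X)|\ge1/q_1$, put $X$ in the cover. Otherwise put in $X\cup\{u\}$ for every $u\in U(X)$. In either case the cost is $O(K\pi(X)s^{|X|})$. By (3) and the thinness of $\mathcal K$, the total is
$$O(K)\cdot E\sum_{X\in\mathcal K^*}s^{|X|}\ \le\ O(K)\Big(\frac{2sn}{K^2}+sn\cdot\frac s{q'}\Big)=O(sn/K).$$

*Outcome (ii).* Compute a cover of this cost, up to a constant factor, as in Section 2. Delete the $O(n/K)$ variables $v$ with $\sum_{X\ni v}s^{|X|-1}\ge1$. On the remaining variables the cover is $s$-thin. Delete the $N^\delta$-bad variables as well. Only $O(\log N)$ placements were recorded, so one of them witnesses the first invariant for $\Omega(n/\log N)$ remaining variables. Refine using that placement, those variables and the levels $z$. ∎

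The constraints in $F'$ may acquire arbitrary new conflicts. There are few of them, however, so we can treat them recursively.

**Lemma 4.2:** *For every integer $c\ge0$ and $0<\kappa\le\epsilon$ there is a constant $G(c,\kappa)$ such that the following holds for all sufficiently small $\delta$ and frames of sufficiently large order. Suppose*
$$|F|<N^{c\epsilon},\qquad n\ge N^{\epsilon+\kappa},\qquad r\le N^{-2\epsilon-\kappa},\qquad s_j\ge rN^\kappa\ \text{ for every guard}.$$
*A fast algorithm uses at most $G(c,\kappa)$ refinements to obtain an $r$-thin cover of the conflicts of $F$. The pool size and the $s_j$ shrink by a factor of at most $N^\kappa$.*

**Proof:** We use induction on $c$. If $c=0$, then $F$ is empty. Otherwise put $K=N^{\kappa/20}$ and $\kappa'=\kappa^2/10^4$. There are $O(N)$ conflicts, so they form their own $q$-thin cover with $q=N^{-2}$.

While $q<r$, apply Lemma 4.1. It gives an $s$-thin cover $\mathcal C'$, where $s=rK^3$ or $s=qK$. Make $\mathcal C'$ an additional guard, and recurse on $F'$ with parameters $c-1$, $\kappa'$ and target $sN^{-\kappa'}$. On return, remove the additional guard and unite it with the cover just found. The union covers all conflicts of $F$ and is $(sN^{-\kappa'}/2)$-thin. Take this number as the new $q$.

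Outcome (i) ends the loop, and outcome (ii) multiplies $q$ by at least $\sqrt K$. Hence there are at most $81/\kappa$ iterations. The total shrinkage is at most
$$K^3N^{(3\delta+\kappa')81/\kappa}\le K^4$$
for small $\delta$. Throughout the loop, therefore, the original guards are $rK^{16}$-thin and the pool has size at least $N^\epsilon K^{16}$. Together with $s\le rK^3$, this verifies the hypotheses of every call. We may take $G(c,\kappa)=(81/\kappa)(1+G(c-1,\kappa'))$. ∎

The number $G$ does not depend on $\delta$ or on the order of the frame. This lets us choose the constants without circularity.

**Proof of Theorem 2.1:** Take $c=\lceil1/\epsilon\rceil+1$, $\kappa=\epsilon$ and $r=N^{-3\epsilon}$. Choose $\delta<\epsilon/10$ small enough for Lemma 4.2. Then choose an order large enough for $G(c,\kappa)+1$ refinements.

Construct a frame by Theorem 3.2. Refine it with the empty placement, so that all conflicts have size at least two. Apply Lemma 4.2 with all constraints active and no guards. We obtain a pool of size $n\ge dN^{-\epsilon-4\delta}$ and an $r$-thin cover of all conflicts. Since only a constant number of refinements occur, all numbers have polynomial length.

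Sample the pool with probability $r/2$, and discard the elements of fully sampled members of the cover. The expected number of survivors is at least $rn/4$. So with probability at least $r/8$ there are at least $rn/8$ survivors. Set $\lceil dN^{-5\epsilon}\rceil$ of them to zero, leaving the other coordinates at the base point. This placement is safe, so the point is nonnegative. It is nonzero because some pool variable remains at $1$. By (F1), the zero coordinates give independent vanishing constraints.

The output can be checked fast. Run polynomially many copies in parallel and take a successful one. ∎

## 5 Algorithmic applications

An $\mathcal{NC}$ reduction increases the input length only polynomially, and $\epsilon$ in Theorem 1.1 is arbitrary. This gives a conditional answer to the question of [KK94].

**Corollary 5.1:** *If basis crashing is $\mathcal P$-hard under $\mathcal{NC}$ reductions, then for every $\epsilon>0$, every problem in $\mathcal P$ has a zero-error randomized algorithm with polynomially many processors and expected time $O(N^\epsilon)$.*

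The next two results have the resource bounds of Theorem 1.1, and are also randomized with zero error.

**Corollary 5.2:** *Given a feasible point $y$ of a rational linear program $\min\{c^Tx:Ax=b,\ x\ge0\}$ with finite optimum, one can find a vertex whose value is at most $c^Ty$.*

**Proof:** Crash with the additional equation $c^Tx=c^Ty$. On the resulting support, $A$ has a kernel of dimension at most one. At most one ordinary step, in a direction that does not increase the objective, reaches a vertex. ∎

**Corollary 5.3:** *Let $X_1,\dots,X_n$ be independent variables with given finite rational distributions. Let $\mathcal F$ be a set of rational-valued functions computed by given finite automata that read the variables in this order. One can construct a distribution on at most $|\mathcal F|+1$ strings under which every function in $\mathcal F$ has exactly its original expectation.*

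**Proof:** We use the recursion of [KK94, Theorem 4.2]. For each half of the variables, construct a distribution that preserves all transition probabilities of all the automata. The product of the two distributions preserves the transition probabilities for the whole string. Reduce its support by Theorem 1.1. A basic solution is determined by its support and the true transition probabilities, so its length is bounded by the same polynomial at each of the $O(\log n)$ levels. At the end, crash once more, keeping only the required expectations and the total mass. ∎

## 6 Constructing a frame

We now prove Theorem 3.2. Imagine a basis of constraints whose values are multiplied by independent, widely spread random factors. In any fixed linear form, the terms whose variables became unusually small would, with few exceptions, be dominated by the other terms. This is what (F3) requires. Such a rescaling need not be feasible, so we imitate it by a feasible random walk.

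We first need a well-conditioned basis, that is, an approximate barycentric spanner [AK04].

**Lemma 6.1:** *Given at most $N$ rational vectors spanning $\mathbb R^d$, a fast algorithm selects a basis in which all of them have coefficients of absolute value at most $\Gamma=N^{O(\log N)}$.*

**Proof:** Work modulo the vectors already selected. Let $r$ be the remaining dimension, and use the inner product in which $\sum vv^T=I$. Draw $\lceil r/8\rceil$ vectors independently with probabilities $\|v\|^2/r$. Select those at squared distance at least $1/(8N)$ from the span of the other draws.

A draw has $\|v\|^2<1/(4N)$ with probability at most $1/4$. The expected fraction of its squared norm in the span of the other draws is at most $1/8$. So it is selected with probability at least $1/2$. With parallel repetition, $O(\log N)$ rounds suffice.

A unit vector in the span of one round's selection has coefficients at most $\sqrt{8N}$. Thus a coefficient bound $\Gamma'$ for the later rounds gives the bound $\sqrt{8N}(1+N\Gamma')$ including this round. ∎

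By Hadamard's inequality, the logarithm of the absolute determinant of this basis is within $O(d\log^2N)$ of the maximum.

### The walk

Put
$$\Delta=\log^{16}N,\qquad\eta=\Delta^{-3},\qquad J=\Delta/\eta^2,\qquad J'=\eta^{-6}\log N.$$
Index the constraints as $\ell^e$. At a positive point $y\in W$, regard $a_e=\ell^e/\ell^e(y)$ as a vector in $\mathbb R^d$. Let $s_e$ be the ratio of $\ell^e(y)$ to its initial value. Define
$$H(w)=\sum_ew_ea_ea_e^T,\qquad M=\max_{w\ge0,\ \sum w_e=d}\tfrac12\log\det H(w),\qquad\Phi=\frac d{\eta^2}\log\sum_es_e^{-\eta^2}.$$
The increase of $M$ from its initial value is at most $d\max_e(-\log s_e)$, and hence at most $\Phi$.

The algorithm of [CCLY19, Theorem 3.2] finds $w\ge0$ with $\sum w_e=d$ and $a_e^TH(w)^{-1}a_e\le1+\eta^4$ for all $e$. It uses $O(\eta^{-4}\log N)$ rounds of linear algebra. These weights attain $M$ to within $\eta^4d$. Let $\mu_e$ be proportional to $s_e^{-\eta^2}$, with $\sum\mu_e=d$. A step of the walk adds
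$$v=\eta\,H(w+\mu)^{-1}\sum_e\pm\sqrt{w_e+\mu_e}\;a_e$$
to $y$, with independent random signs.

This multiplies $\ell^e(y)$ by $1+\zeta_e$, where $\zeta_e=a_e^Tv$. The variance of $\zeta_e$ is $\eta^2\sigma_e^2$, where $\sigma_e^2=a_e^TH(w+\mu)^{-1}a_e\le2$. If some $|\zeta_e|$ exceeds $\eta\log N$, use $v=0$ instead. This has probability $N^{-\omega(1)}$, and preserves symmetry and sub-Gaussian bounds. We take $2J'$ steps. Polynomially many bits of precision make all relative rounding errors smaller than $2^{-N}$, and these are absorbed in the estimates below.

Let $\alpha_i$ be the eigenvalues of $H(w)^{-1}H(\mu)$, and put $\Psi=\sum_i(1-\alpha_i)^2/(1+\alpha_i)$. Choose a uniformly random time $t_0<J'$. The $J$ steps beginning there form the *window*.

**Lemma 6.2:** *The conditional expected increase of $M$ at step $t$ is at most $\eta^2d/4+X_t$, for a random variable $X_t\ge0$. At each fixed position in the window, $EX_t=O(\eta^4d)$ and $E\Psi=O(\eta^2d)$.*

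**Proof:** Since $\sum\alpha_i\le(1+\eta^4)d$,
$$\sum_ew_e\sigma_e^2=\sum_i\frac1{1+\alpha_i}=\frac d2+\frac{d-\sum\alpha_i}4+\frac\Psi4\ \ge\ \frac d2+\frac\Psi4-\eta^4d.$$
Also $\sum(w_e+\mu_e)\sigma_e^2=d$. Jensen's inequality and Taylor expansion therefore bound the conditional expected increase of $\Phi$ by
$$\tfrac12\eta^2(1+\eta^2)\sum_e\mu_e\sigma_e^2+O(\eta^4d)\le\eta^2d/4+O(\eta^4d).$$

By Cauchy–Binet, $\log\det H(w)$ is convex in the logarithms of the weights. So $M$ increases by at least $-\sum w'_e\log(1+\zeta_e)-\eta^4d$, where $w'_e=w_ea_e^TH(w)^{-1}a_e$. We have $\sum w'_e=d$ and $w'\le(1+\eta^4)w$, so $\sum|w'_e-w_e|\le2\eta^4d$. Thus the conditional expected increase of $M$ is at least
$$\eta^2d/4+\eta^2\Psi/8-C\eta^4d$$
for a constant $C$.

Write that conditional expectation as $\eta^2d/4-C\eta^4d+X_t$. Then $X_t\ge\eta^2\Psi/8$. Initially $\Phi\le d\eta^{-2}\log N=J'\eta^4d$. Comparing the total increase of $M$ with the final value of $\Phi$ gives $\sum_{t<2J'}EX_t=O(J'\eta^4d)$. Average over $t_0$. ∎

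### A basis that survives the window

Let $\nu$ be the value of $\mu$ at time $t_0$. During the window each $\eta^2\log s_e$ changes by at most $2J\eta^3\log N=o(1)$. Hence $\nu\le2\mu$ throughout.

Let $\lambda$ be a large constant times $\log N$. Form a set $S$ from $\lambda d$ independent draws with probabilities $\nu_e/d$. The walk makes no use of $S$. We will apply the following matrix Chernoff bounds [Tro12] to sums of independent positive semidefinite matrices of norm at most $2$. A sum with mean at least $\lambda I/2$ is at least $\lambda I/4$, and a sum with mean at most $4\lambda I$ is at most $8\lambda I$. Each statement fails with probability at most $de^{-\Omega(\lambda)}$.

When discussing a single step, use coordinates in which $H(w)=I$ and $H(\mu)$ is diagonal. Comparing $\sigma_e^2$ first with $\|a_e\|^2/2$ and then with $1/2$ gives
$$\sum_e\mu_e|\sigma_e^2-\tfrac12|\le\sum_i|1-\alpha_i|+\eta^4d\le\sqrt{3d\Psi}+\eta^4d.$$
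By Lemma 6.2,
$$E\sum_{\text{window}}\ \sum_{e\in S}\eta^2|\sigma_e^2-\tfrac12|=O(\lambda\Delta\eta d)=O(\lambda d/\Delta^2).\tag{4}$$

Define the *deficiency* of a basis $B$ of constraints to be $M-\log|\det(a_e)_{e\in B}|$. It is always nonnegative. At time $t_0$, multiply the vectors outside $S$ by $\exp(-\Delta)$, and select $B$ by Lemma 6.1.

With probability $1-o(1)$, we have $\Psi\le d/\Delta$ at this time. Then at most $6d/\Delta$ of the $\alpha_i$ are below $1/2$. Apply the lower Chernoff bound on the span of the other eigenvectors. Allowing for repeated draws, the sum of the outer products of the scaled vectors has at least $d-6d/\Delta$ eigenvalues of size at least $1/(4d)$. All its eigenvalues are at least $\exp(-2\Delta)/d$. Cauchy–Binet and Lemma 6.1 now give
$$(\text{deficiency of }B\text{ at }t_0)+\Delta|B\setminus S|=O(d\log^2N).\tag{5}$$
Condition on (5), which does not depend on the steps in the window.

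A step increases the deficiency in conditional expectation by at most
$$X_t+\tfrac12\eta^2\sum_{e\in B}|\sigma_e^2-\tfrac12|+O(\eta^4d).$$
Sum this over the window, using (4) for $B\cap S$ and (5) for $B\setminus S$. The expected deficiency at the end is still $O(d\log^2N)$.

At the end of the window, multiply the vectors of $B$ by $\Lambda$, and select a basis $B'$ by Lemma 6.1. Comparing determinants shows that $|B'\setminus B|\log\Lambda$ is at most the deficiency of $B$ plus $O(d\log^2N)$. Thus, with probability $1-o(1)$,
$$|B'\setminus B|\le d/\log^4N.\tag{6}$$

The frame will have the final $a_j$, $j\in B'$, as coordinates, and the point at the end of the window as its base point. Reservoir coordinates are translated to zero. Property (F1) is immediate. Every $a_e$ has coefficients at most $\Gamma\Lambda$, which gives (F2).

### Choosing the pool

Let $r_e$ be $\Delta/4$ plus the change in $\log\ell^e(y)$ during the window. At each step, let $\Pi$ be the projection onto the eigenvectors with $\alpha_i\le2$. Define
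$$Z_e=\sum_{\text{window}}\zeta_e,\qquad Z'_e=\sum_{\text{window}}a_e^T\Pi v.$$

The terms $\log(1+\zeta_e)-\zeta_e+\eta^2\sigma_e^2/2$ have conditional mean and second moment $O(\eta^4)$. Together with (4), this gives $E\sum_S|r_e-Z_e|=O(\lambda d/\Delta^2)$. At most $3\Psi$ eigenvalues exceed $2$, so orthogonality of martingale increments gives $E\sum_S(Z_e-Z'_e)^2=O(\lambda\Delta\eta^2d)$. Consequently, with probability $1-o(1)$, all but $d/\Delta$ members of $S$ satisfy
$$|r_e-Z_e|\le1,\qquad|r_e-Z'_e|\le1.\tag{7}$$

For a uniformly random $e\in B$, the variable $Z_e$ has mean zero and fourth moment $O(\Delta^2)$. Its variance is at least $\Delta/4$, by (4) and (5). Its negative part therefore has mean $\Omega(\sqrt\Delta)$. By the Paley–Zygmund inequality, $\Pr(Z_e\le-4\theta)=\Omega(1)$ when $\theta$ is a small constant times $\sqrt\Delta=\log^8N$. Hence, with probability $\Omega(1)$, the set
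$$V_0=\{j\in B\cap B':r_j\le-3\theta\}$$
has size $\Omega(d)$. For now, take $R=B'\setminus V_0$.

Call $e$ *low* if $Z'_e\le-\theta$. By the upper Chernoff bound, with probability $1-o(1)$ we have $\sum_{e\in S}\Pi a_ea_e^T\Pi\preceq8\lambda I$ throughout the window. Condition on $S$, $B$ and the state at time $t_0$, and stop the sums $Z'_e$ if this bound ever fails. For a fixed $X\subseteq S$, the martingale $\sum_XZ'_e$ is then sub-Gaussian with variance parameter $8\lambda\Delta|X|$. Thus
$$\Pr(\text{all of }X\text{ is low})\le\exp(-\Omega(|X|/\log N)).\tag{8}$$

Let $U$ consist of the members of $B\cap B'\cap S$ that satisfy (7). For $f$ in the span of $m$ constraints, expand $f$ in the basis $B'$, with each basis constraint normalized by its value *at time $t_0$*. Order $U$ by decreasing absolute coefficient. For a given pair $(B',U)$ there are $N^{O(m)}$ such orders, as in Lemma 3.4, and they do not otherwise depend on the window.

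For the analysis, build a set $L$, initially empty. While some order has its first $\log^3N$ elements outside $L$ all low, add those elements to $L$. We claim that this stops with $|L|<d/\log N$.

By (5)–(7), there are $\exp(O(d/\log^3N))$ possibilities for $(B',U)$. Given that pair, the first $d/\log^4N$ additions can be made in $\exp(O(d/\log^3N))$ ways. Each way produces a set of size $d/\log N$. By (8), that set is entirely low with probability $\exp(-\Omega(d/\log^2N))$. A union bound proves the claim with probability $1-o(1)$.

It follows that, for every $f$, one of the first $\log^3N$ elements of $U\setminus L$ is not low. This element has $r_j\ge-\theta-1$, so it lies in $R$. Passing to the final normalization multiplies coefficient $j$ by $\exp(r_j-\Delta/4)$. Hence every element of $V_0$ later in the order satisfies $|f_j|\le\exp(-\theta)\|f_R\|$.

Put $\gamma=\sqrt m\exp(-\theta)$, which is negligible. For each set $Y$ of at most $m$ constraints, compute
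$$D(Y)=\{j\in V_0:\ |f_j|>\gamma\|f_R\|\text{ for some }f\in\mathrm{span}\,Y\}.$$
Membership is decided by testing whether a matrix of constant size is positive semidefinite. Let $L'=L\cup(B'\setminus U)$, a set of size $O(d/\log N)$. By the remark after Definition 3.1, $|D(Y)\setminus L'|\le m\log^3N$.

Sample $V_0$ with probability $N^{-\delta}$. For a suitable $k=O(m/\delta)$, with probability $1-o(1)$, each $D(Y)\setminus L'$ has at most $k$ sampled elements. Also, only an $o(1)$ fraction of the sample lies in $L'$.

Consider all sampled sets of size $k+1$ that are contained in some $D(Y)$. Find a maximal disjoint family of them, using a parallel maximal independent set algorithm for graphs [Lub86]. Each meets $L'$, so deleting their union removes only an $o(1)$ fraction of the sample. Let $V$ be what remains, and put all other coordinates in the reservoir. Then $|V|\ge dN^{-2\delta}$, and $|D(Y)\cap V|\le k$ for every $Y$. This proves (F3), and with it Theorem 3.2. ∎

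## 7 Conclusion

We have shown that a feasible point of any rational system can be converted exactly into a basic one in randomized parallel time $N^\epsilon$, for every fixed $\epsilon>0$. We have not shown that the problem is in $\mathcal{RNC}$, and the exponent in our processor bound is very large.

Two features of the proof stand in the way of polylogarithmic time. We discard a polynomial factor of the pool to keep the rank constant, and we can afford only a constant number of refinements in a phase. Removing these restrictions is a natural next goal. Another is to derandomize the algorithm, which would make the exact sample spaces of Corollary 5.3 available to deterministic parallel algorithms.

## References

[AK04] B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. In *STOC*, 2004.

[BGHS14] I. O. Bercea, N. Goyal, D. G. Harris, and A. Srinivasan. On computing maximal independent sets of hypergraphs in parallel. arXiv:1405.1133, 2014.

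[BL90] P. Beame and M. Luby. Parallel search for maximal independence given minimal dependence. In *SODA*, 1990.

[BM93] P. A. Beling and N. Megiddo. Using fast matrix multiplication to find basic solutions. IBM Technical Report RJ 9234, 1993.

[CCLY19] M. B. Cohen, B. Cousins, Y. T. Lee, and X. Yang. A near-optimal algorithm for approximating the John ellipsoid. arXiv:1905.11580, 2019.

[CDWY18] Y. Chen, R. Dwivedi, M. J. Wainwright, and B. Yu. Fast MCMC sampling algorithms on polytopes. *Journal of Machine Learning Research*, 19, 2018.

[DLR79] D. Dobkin, R. J. Lipton, and S. Reiss. Linear programming is log-space hard for P. *Information Processing Letters*, 8, 1979.

[GH25] J. Giliberti and D. G. Harris. Improved parallel derandomization via finite automata with applications. In *ESA*, 2025. arXiv:2411.18028.

[GN18] A. Gustafson and H. Narayanan. John's walk. arXiv:1803.02032, 2018.

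[Har19] D. G. Harris. Derandomized concentration bounds for polynomials, and hypergraph maximal independent set. arXiv:1609.06156, version of May 2019. Preliminary version in *SODA*, 2018.

[Kel92] P. Kelsen. On the parallel complexity of computing a maximal independent set in a hypergraph. In *STOC*, 1992.

[KK94] D. R. Karger and D. Koller. (De)randomized construction of small sample spaces in $\mathcal{NC}$. In *FOCS*, 1994.

[KKa07] J. Kahn and G. Kalai. Thresholds and expectation thresholds. *Combinatorics, Probability and Computing*, 16, 2007.

[KM93] D. Koller and N. Megiddo. Constructing small sample spaces satisfying given constraints. In *STOC*, 1993.

[KVY94] S. Khuller, U. Vishkin, and N. Young. A primal-dual parallel approximation technique applied to weighted set and vertex covers. *Journal of Algorithms*, 17(2):280–289, 1994.

[Lub86] M. Luby. A simple parallel algorithm for the maximal independent set problem. *SIAM Journal on Computing*, 15(4):1036–1053, 1986.

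[Siv02] D. Sivakumar. Algorithmic derandomization via complexity theory. In *STOC*, 2002.

[Tro12] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.
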